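# When the First Term of the Error Expansion Determines the Error of Krylov Subspace Approximations to Matrix Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jia and Lv expanded the error of the $m$th Krylov-like approximation to $f(A)v$ in a series and proposed its first term as an a posteriori error estimate. They supported the proposal by upper bounds for the exponential and by a heuristic argument for other functions. We give a criterion for its validity that applies to any analytic, nonpolynomial $f$. Let a disc contain the field of values of $A$, the spectrum of the projected matrix and the expansion node. If $z+(m+1)f^{(m)}(z)/f^{(m+1)}(z)$ maps this disc into a circular region disjoint from it, then the first term bounds the error from above and below, with an explicit constant. The matrix need not be normal, and restarts are allowed. Conversely, if the first term never misses a nonzero error for data in an open disc, then the criterion holds once the radius is reduced by a factor $1-O(m^{-1/6})$. On a convex domain, the first term is uniformly asymptotically exact on compact convex subsets if and only if $f^{(m+1)}/(mf^{(m)})\to0$ locally uniformly. We work out the conditions for fractional powers, the logarithm, wave propagators and the exponential. For the sine and cosine the first term can fail, and we show that two terms suffice for large enough $m$.

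## 1 Introduction

Vectors of the form $f(A)v$, with $A\in\mathbb C^{N\times N}$ and $v\in\mathbb C^N$, are needed throughout scientific computing. The exponential propagates first-order evolution equations, trigonometric functions propagate second-order ones, and fractional powers and the logarithm occur in nonlocal models and statistics; see the survey [1]. When $A$ is large, one usually evaluates $f$ at a small matrix that represents $A$ on the Krylov subspace $\mathcal K_m(A,v)$. The Krylov-like decompositions of [8] cover the Arnoldi method and its restarted [7] and deflated variants.

These methods need a computable measure of their error. Saad [18] expanded the error of the Arnoldi approximation to $e^Av$ in a series and observed that the norm of the first term, denoted by $\xi_2$ below, is remarkably accurate. He also suggested a quantity $\xi_1$, later interpreted as a generalized residual [10].

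Jia and Lv [14, Theorem 3.1] extended the expansion to Krylov-like approximations and to functions with uniformly bounded derivatives. For $e^{-\tau A}v$ and Hermitian $A$ with spectrum in $[a,b]$, they bounded the error by multiples of $\xi_1$ and $\xi_2$ that contain the factor $e^{\tau(b-a)}$. For non-Hermitian $A$, their bounds involve the maximum of the estimate over all times in $[0,\tau]$. For other functions they argued, in Remark 3.2 and by experiments, that $\xi_2$ generally has the size of the error.

The closest later work also concerns the exponential and the related $\varphi$-functions. Jawecki, Auzinger and Koch [13] showed that Saad's estimate is an upper bound in the Hermitian nonexpansive case and is asymptotically correct as $\tau\to0$. Jawecki [12] obtained upper bounds for dissipative matrices from divided differences at the real parts of the Ritz values. For Hermitian matrices there are quadrature bounds and near-optimality results for Stieltjes functions [9, 4], and contour integral bounds for more general functions [3]. The upper bounds of Massei and Robol [17] allow general $f$ and non-Hermitian $A$, but require a maximization over a spectral region. We know of no result that decides, for general $f$, whether the single number $\xi_2$ is equivalent to the error.

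We address this question through the meromorphic functions
$$
\sigma_n(z)=z+\frac{n f^{(n-1)}(z)}{f^{(n)}(z)},\qquad n\ge1. \tag{1.1}
$$
Our main result, Theorem 4.1, gives two-sided bounds for the error in terms of $\xi_2$ whenever $\sigma_{m+1}$ maps a set containing the data into a circular region separated from that set. It treats $\xi_1$ and every remainder of the expansion in the same way. The hypothesis involves two derivatives of $f$, and not the positions of the Ritz values within the set. Theorem 4.2 shows that on discs the hypothesis is necessary, up to a loss of radius that vanishes as $m\to\infty$. Theorem 4.3 characterizes the functions for which $\xi_2$ is uniformly asymptotically exact. The main difficulty is that divided differences at complex nodes suffer cancellation, so the real mean value theorem used in [14] is unavailable. We replace it by a coincidence theorem.

Section 2 writes the expansion in terms of divided differences. Section 3 proves the coincidence theorem, and Section 4 proves the error bounds and their converses. Section 5 treats particular functions, and Section 6 concludes.

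We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $F(A)$ for the field of values, and $D(z_*,r)$ for the closed disc with center $z_*$ and radius $r$. The function $f$ is analytic in a connected neighborhood of the set under discussion and is not a polynomial. Arithmetic is exact.

## 2 Krylov subspace approximations and divided differences

This section collects the known facts that we need and two families of test matrices.

### 2.1 Divided differences and bounds for matrix functions

For a list of nodes $X=(x_1,\dots,x_n)$, the divided difference
$$
f[X]=\frac1{2\pi i}\oint\frac{f(\zeta)\,d\zeta}{(\zeta-x_1)\cdots(\zeta-x_n)}
$$
is symmetric and analytic in the nodes. We write $z^{\langle n\rangle}$ for $n$ copies of $z$. The integral gives
$$
f[z^{\langle n\rangle}]=\frac{f^{(n-1)}(z)}{(n-1)!},\qquad
\frac{\partial f[X]}{\partial x_i}=f[x_i,X],\qquad
f[x,X]-f[y,X]=(x-y)f[x,y,X]. \tag{2.1}
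$$

Let $\Omega\supseteq F(A)$ be compact and convex. We denote by $\kappa$ any constant such that
$$
\|h(A)\|\le\kappa\max_{z\in\Omega}|h(z)|\quad\text{for all }h\text{ analytic near }\Omega. \tag{2.2}
$$
One may take $\kappa=1$ if $A$ is normal. By von Neumann's inequality, the same holds if $\Omega=D(z_*,r)$ and $\|A-z_*I\|\le r$. The value $\kappa=1+\sqrt2$ is always admissible [5]. The recent proofs of Crouzeix's conjecture lower it to $2$; see [16] and the independent work of Jin cited there.

### 2.2 The Krylov-like approximation and its error expansion

A Krylov-like decomposition is a relation
$$
AW=WK+wk^T,
$$
where $K$ is square, $\operatorname{range}(W)=\mathcal K_m(A,v)$, and $w\in\mathcal K_{m+1}(A,v)\setminus\mathcal K_m(A,v)$. Given $\hat b$ with $W\hat b=v$, the approximation $Wf(K)\hat b$ has the error
$$
E_m(f)=f(A)v-Wf(K)\hat b .
$$
After rescaling $w$ and $k$, we may write $w=p(A)v$ with $p$ monic of degree $m$. Let $\Theta=(\theta_1,\dots,\theta_m)$ be the zeros of $p$.

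Following [14], choose nodes $z_0,z_1,\dots$ and put $\phi_0=f$ and $\phi_j(z)=f[z,z_0,\dots,z_{j-1}]$. Define
$$
c_j=k^T\phi_j(K)\hat b,\qquad w_0=w,\qquad w_j=(A-z_{j-1}I)w_{j-1},\qquad T_j=c_jw_{j-1}.
$$
The expansion of Jia and Lv is $E_m(f)=\sum_{j\ge1}T_j$. We do not assume that it converges, and work with the remainders
$$
E^{(1)}=E_m(f),\qquad E^{(j+1)}=E^{(j)}-T_j .
$$
The two estimates are
$$
\xi_1=|c_0|\,\|w\|,\qquad \xi_2=\|T_1\|.
$$
For the Arnoldi decomposition $AV_m=V_mH_m+h_{m+1,m}v_{m+1}e_m^T$ they become
$$
\xi_1=\|v\|h_{m+1,m}|e_m^Tf(H_m)e_1|,\qquad \xi_2=\|v\|h_{m+1,m}|e_m^T\phi_1(H_m)e_1|,
$$
and the node used in [14] is $z_0=h_{1,1}$.

We say that *the data lie in* a convex set if that set contains $F(A)$, the spectrum of $K$ and the nodes in use. For the Arnoldi and restarted Arnoldi methods, the spectrum of $K$ lies in $F(A)$ automatically. With restarts, $m$ is the total number of steps.

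The next lemma is essentially contained in [7, 8].

**Lemma 2.1.** *Let the data lie in a compact convex set near which $f$ is analytic, and put $g_j(z)=f[z,\Theta,z_0,\dots,z_{j-1}]$. Then the $\theta_i$ are eigenvalues of $K$, and*
$$
c_j=f[\Theta,z_0,\dots,z_{j-1}],\qquad E^{(j+1)}=g_j(A)w_j,\qquad j\ge0 .
$$

*Proof.* For $\zeta$ outside the spectrum of $K$, let $x=W(\zeta I-K)^{-1}\hat b$ and $\chi=k^T(\zeta I-K)^{-1}\hat b$. The decomposition gives $(\zeta I-A)x=v-\chi w$. Write $x=u(A)v$ with $\deg u<m$. Since $v,\dots,A^mv$ are independent, $(\zeta-z)u(z)=1-\chi p(z)$ identically in $z$. Setting $z=\zeta$ gives $\chi p(\zeta)=1$. Hence $p$ vanishes only at eigenvalues of $K$, and on a contour around the set we have
$$
k^T(\zeta I-K)^{-1}\hat b=\frac1{p(\zeta)},\qquad (\zeta I-A)^{-1}v-x=\frac{(\zeta I-A)^{-1}w}{p(\zeta)} .
$$
Integrating against $\phi_j$ and $f$, respectively, yields the formula for $c_j$ and $E^{(1)}=g_0(A)w$. The other remainders follow by induction from $g_j(z)=c_{j+1}+(z-z_j)g_{j+1}(z)$. ∎

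*Example 1.* Let $\theta_1,\dots,\theta_m,\lambda$ be interior points of a convex set $Q$. Let $A$ be lower bidiagonal with these diagonal entries and all subdiagonal entries equal to $\eta>0$, and let $v=e_1$. For small $\eta$ we have $F(A)\subset Q$. The Arnoldi basis is $e_1,\dots,e_m$, the Ritz values are the $\theta_i$, and $h_{1,1}=\theta_1$. Moreover $w=\eta^me_{m+1}$ and $Aw=\lambda w$, so
$$
E_m(f)=f[\lambda,\Theta]\,w,\qquad T_1=f[z_0,\Theta]\,w. \tag{2.3}
$$
Since $f$ is not a polynomial, $f[\,\cdot\,,\Theta]$ does not vanish identically. Thus $\lambda$ can be chosen so that $E_m(f)\ne0$.

*Example 2.* Let $a<b$ and $0<4\eta\le b-a$. Let $A$ be symmetric tridiagonal of order $m+1$, with diagonal $(b-2\eta,\dots,b-2\eta,a+2\eta)$ and off-diagonal entries $\eta$. Its spectrum lies in $[a,b]$. Take $v=e_1$ and $z_0=h_{1,1}$. Again $w$ is a multiple of $e_{m+1}$, and Lemma 2.1 shows that, as $\eta\to0$,
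$$
\frac{\|E_m(f)\|}{\|w\|}\to|f[a,b^{\langle m\rangle}]|,\qquad
\frac{\xi_1}{\|w\|}\to|f[b^{\langle m\rangle}]|,\qquad
\frac{\xi_2}{\|w\|}\to|f[b^{\langle m+1\rangle}]|. \tag{2.4}
$$

## 3 A coincidence theorem for divided differences

By Lemma 2.1, comparing a term with the next remainder amounts to bounding $f[z,X]/f[X]$. If $X=z^{\langle n\rangle}$, this quotient equals $1/(\sigma_n(z)-z)$. We show that this special case controls all others.

A *circular region* is a closed disc, a closed half-plane or the closed exterior of a disc, regarded as a closed subset of the Riemann sphere. We also allow a single point.

**Definition 3.1.** A nonempty compact set $\Omega\subset\mathbb C$ is *separated* from a circular region $\Sigma$ if $\Omega$ is an intersection of closed discs, all contained in one compact subset of $\mathbb C\setminus\Sigma$.

In particular, a disc is separated from every circular region that it does not meet.

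**Theorem 3.1.** *Let $n\ge1$, let $\Omega$ be separated from $\Sigma$, and suppose that $\sigma_n(\Omega)\subseteq\Sigma$. Then, for all $X\in\Omega^n$ and $z\in\Omega$,*
$$
f[X]\ne0\qquad\text{and}\qquad z+\frac{f[X]}{f[z,X]}\in\Sigma . \tag{3.1}
$$

*Proof.* Translate so that $0\in\Omega$. Then $\Delta=\{1/s:s\in\Sigma\}$ is a bounded disc $D(\omega_*,\varepsilon)$ with $\varepsilon\ge0$. By separation, there is $\varepsilon'>\varepsilon$ such that $z\zeta\neq1$ whenever $\zeta\in\Delta'=D(\omega_*,\varepsilon')$ and $z$ lies in one of the discs defining $\Omega$.

Put $M_a(z)=z/(1-az)$ and $\Omega_t=t\Omega$ for $0\le t\le1$. Each defining disc $B$ contains $0$, so $tB\subseteq B$. A Möbius map sends a closed disc that avoids its pole onto a closed disc. Therefore:

- $M_\zeta(\Omega_t)$ is convex for every $\zeta\in\Delta'$;
- $M_x$ maps every disc in $\Delta'$ onto a disc, for every $x\in\Omega$.

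For $S\in\Omega^{n+1}$, let $U(S)$ and $V(S)$ be the divided differences at $S$ of $f(z)$ and $zf(z)$, respectively. Both are symmetric in $S$, and
$$
V(z,X)-zU(z,X)=f[X]. \tag{3.2}
$$
It suffices to show that $V\ne0$ and $\omega:=U/V\in\Delta$ on $\Omega^{n+1}$. Indeed, then $f[X]=V(1-z\omega)\ne0$, and the point in (3.1) is $1/\omega$.

These two properties hold when all nodes coincide. At a zero $z$ of $f^{(n-1)}$ we would have $\sigma_n(z)=z$, so $f^{(n-1)}$ has no zeros in $\Omega$. By (3.2), $U$ and $V$ do not both vanish at $z^{\langle n+1\rangle}$, and there $V/U=\sigma_n(z)\in\Sigma$.

*Step 1. If $V\neq0$ and $\omega\in\Delta'$ on $\Omega_t^{n+1}$, then $\omega\in\Delta$ on $\Omega_t^{n+1}$.*

Let $\mu$ be the maximum of $|\omega-\omega_*|$ on $\Omega_t^{n+1}$. We may assume $\mu>0$. Let $(x,y,Y)$ be a maximizer, where $Y$ has $n-1$ entries. We claim that $(x,x,Y)$ is also a maximizer. Put
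$$
\Phi(z)=f[z,Y],\qquad u(z)=\omega(z,y,Y),\qquad u_0=u(x),\qquad u_1=\omega(x,x,Y).
$$
By (3.2), $\Phi$ has no zeros in $\Omega_t$, and
$$
\frac{\Phi'(x)}{\Phi(x)}=M_x(u_1),\qquad \Phi(z)\bigl(1-zu(z)\bigr)=\Phi(y)\bigl(1-yu(z)\bigr).
$$
Logarithmic differentiation of the second identity at $z=x$ gives
$$
M_x(u_1)=M_x(u_0)+\frac{(x-y)\,u'(x)}{(1-xu_0)(1-yu_0)} . \tag{3.3}
$$

Since $M_{u_0}(\Omega_t)$ is convex, the equation
$$
M_{u_0}(z(s))=(1-s)M_{u_0}(x)+sM_{u_0}(y),\qquad 0\le s\le1,
$$
defines a path in $\Omega_t$. It has $z(0)=x$ and $z'(0)=(y-x)(1-xu_0)/(1-yu_0)$.

The curve $P(s)=M_x(u(z(s)))$ stays in the disc $M_x(D(\omega_*,\mu))$ and starts at its boundary point $P_0=M_x(u_0)$. The point $P_1=M_x(u_1)$ lies in the same disc. By (3.3),
$$
P'(0)=\frac{u'(x)z'(0)}{(1-xu_0)^2}=P_0-P_1 .
$$
If $O$ is the center of the disc, it follows that $\operatorname{Re}\bigl[(P_0-P_1)\overline{(P_0-O)}\bigr]\le0$. Hence
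$$
|P_0-O|^2\ge|P_1-O|^2\ge|P_0-O|^2+|P_0-P_1|^2 .
$$
Thus $P_1=P_0$ and $u_1=u_0$, which proves the claim. By symmetry we can replace the remaining nodes by $x$ one at a time. So $x^{\langle n+1\rangle}$ is a maximizer, and $\mu\le\varepsilon$.

*Step 2. Continuation in $t$.*

Let $J$ be the set of $t\in[0,1]$ such that $V\ne0$ and $\omega\in\Delta$ on $\Omega_t^{n+1}$. It is an interval containing $0$. By compactness and Step 1, it is open in $[0,1]$.

Let $t\in J$ and $X\in\Omega_t^n$. By (2.1) and (3.2), $f[X]\ne0$ and
$$
\frac1{f[X]}\frac{\partial f[X]}{\partial x_i}=M_{x_i}\bigl(\omega(x_i,X)\bigr).
$$
The right side is bounded by the maximum of $|M_x(\zeta)|$ over $\Omega\times\Delta$. Integration along the segment from $0$ to $X$ gives a positive lower bound for $|f[X]|$ that is independent of $t\in J$. Then $|V(z,X)|=|f[X]|/|1-z\omega|$ has such a bound as well. By continuity, $J$ is closed. Hence $1\in J$. ∎

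*Remark 3.1.* The statement resembles the Grace–Walsh–Szegő theorem, and treating two variables at a time is a device from proofs of that theorem; see [2]. Here, however, the functions are not multi-affine. For $n=2$, in the limiting case of a disc and its complement, the hypothesis says that $f$ is a convex map. The conclusion then contains the two-point inequality of Sheil-Small [19] and Suffridge [20]. For a disc and general $n$, the assertion $f[X]\ne0$ can also be deduced from Suffridge's convolution theorem [21].

## 4 Upper and lower bounds for $\|E_m(f)\|$

We first derive the error bounds and then examine how far their hypothesis is necessary.

### 4.1 A sufficient condition for reliability

**Theorem 4.1.** *Consider a Krylov-like approximation with data in $\Omega$, and let $j\ge0$. Suppose that $\Omega$ is separated from a circular region $\Sigma$ and that $\sigma_{m+j}(\Omega)\subseteq\Sigma$. Let $d$ and $d'\le\infty$ be the infimum and supremum of $|s-z|$ over $s\in\Sigma$, $z\in\Omega$, and put*
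$$
\gamma=\frac{\kappa\operatorname{diam}\Omega}{d}.
$$
*Then*
$$
\frac{|c_j|\,\|w_j\|}{\kappa d'}\le\|E^{(j+1)}\|\le\frac{\kappa\,|c_j|\,\|w_j\|}{d}, \tag{4.1}
$$
*and, if $j\ge1$,*
$$
\|E^{(j)}-T_j\|\le\gamma\min\{\|T_j\|,\|E^{(j)}\|\}. \tag{4.2}
$$
*In particular, the hypothesis with $j=0$ gives $\xi_1/(\kappa d')\le\|E_m(f)\|\le\kappa\xi_1/d$, and the hypothesis with $j=1$ gives*
$$
\frac{\xi_2}{1+\gamma}\le\|E_m(f)\|\le(1+\gamma)\,\xi_2 . \tag{4.3}
$$

*Proof.* Apply Theorem 3.1 with $n=m+j$ and $X=(\Theta,z_0,\dots,z_{j-1})$. By Lemma 2.1, $c_j\ne0$ and
$$
\frac1{d'}\le\left|\frac{g_j(z)}{c_j}\right|\le\frac1d,\qquad z\in\Omega.
$$
Since $E^{(j+1)}=g_j(A)w_j$, applying (2.2) to $g_j$ gives the upper bound in (4.1). If $d'<\infty$, applying it to $1/g_j$ gives the lower bound.

Now let $j\ge1$. Apply Theorem 3.1 again, with $X=(z,\Theta,z_0,\dots,z_{j-2})$ and the additional node $z_{j-1}$. This shows that $g_{j-1}$ has no zeros in $\Omega$ and that $|g_j/g_{j-1}|\le1/d$ there. Hence
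$$
h_1(z)=(z-z_{j-1})\frac{g_j(z)}{c_j},\qquad h_2(z)=(z-z_{j-1})\frac{g_j(z)}{g_{j-1}(z)}
$$
are analytic near $\Omega$ and bounded on $\Omega$ by $\operatorname{diam}\Omega/d$. By Lemma 2.1,
$$
E^{(j)}-T_j=h_1(A)T_j=h_2(A)E^{(j)} .
$$
Now (2.2) gives (4.2), and the triangle inequality gives (4.3). ∎

On a disc there is a simple way to verify the hypothesis.

**Corollary 4.1.** *Let the data lie in $\Omega=D(z_*,r)$. Suppose that, for some $0<\epsilon<1$,*
$$
2r\,|f^{(m+1)}(z)|\le\epsilon\,(m+1)\,|f^{(m)}(z)|,\qquad z\in\Omega .
$$
*Then (4.3) holds with $\gamma=\kappa\epsilon/(1-\epsilon)$. For $\kappa=1$ it reads*
$$
(1-\epsilon)\,\xi_2\le\|E_m(f)\|\le\frac{\xi_2}{1-\epsilon}. \tag{4.4}
$$

*Proof.* We have $|\sigma_{m+1}(z)-z|\ge2r/\epsilon$ on $\Omega$. Take $\Sigma=\{s:|s-z_*|\ge2r/\epsilon-r\}$, for which $d=2r(1-\epsilon)/\epsilon$. ∎

*Remark 4.1.* For $\kappa=1$, the upper constant in (4.3) cannot be lowered for any $m$. Let $f(z)=1/z$, let $0<a<b$, and let $\Omega$ be the disc with diameter $[a,b]$. Then $\sigma_{m+1}\equiv0$ and $1+\gamma=b/a$. In Example 2, $\|E_m(f)\|/\xi_2\to b/a$.

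### 4.2 A converse

The least one can ask of an estimate is that it does not vanish while the error is nonzero. We show that this requirement already forces the hypothesis of Theorem 4.1 on a smaller disc. Put
$$
\delta_m=\min\{2,\;1+3m^{-1/3}\},\qquad t_m=\delta_m-\sqrt{\delta_m^2-1}.
$$
Then $t_m\ge2-\sqrt3$ for all $m$, and $t_m=1-O(m^{-1/6})$.

Functions with nonvanishing divided differences have been studied extensively by Kir'yatskii, including their Möbius invariance and their Taylor coefficients; see [15]. The following estimate belongs to that theory, and we prove it in the form we need.

**Lemma 4.1.** *Let $f$ be analytic in the open unit disc, and suppose that $f[X]\ne0$ for every list $X$ of $m+1$ points of that disc. Then*
$$
\left|\frac{1-|z|^2}{\sigma_{m+1}(z)-z}-\bar z\right|\le\delta_m,\qquad |z|<1. \tag{4.5}
$$

*Proof.* First let $z=0$. For any list $Y$ of $m-1$ points of the disc, $\Phi(x)=f[x,Y]$ is univalent, because $\Phi[x,y]=f[x,y,Y]\neq0$. Bieberbach's inequality $|\Phi''(0)|\le4|\Phi'(0)|$ (see [6]) shows that
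$$
\Psi(Y)=\frac{f[0,0,0,Y]}{f[0,0,Y]}
$$
satisfies $|\Psi|\le2$. Its value at the origin is $u_0=1/\sigma_{m+1}(0)$. Thus $|u_0|\le2$, and it remains to consider $m\ge2$ and $|u_0|>1$.

Let $u(x)=\Psi(x,0,\dots,0)=\sum_{i\ge0}u_ix^i$. The function $\Psi$ is symmetric and analytic on the polydisc, so Parseval's identity gives
$$
|u_0|^2+(m-1)\sum_{i\ge1}|u_i|^2\le4 .
$$
Put $y=(m-1)^{-1/3}$ and $\varrho=(1+2y)^{-1/2}$. On $|x|=\varrho$, the Cauchy–Schwarz inequality yields
$$
|u(x)-u_0|\le\Bigl(3y^3\,\frac{\varrho^2}{1-\varrho^2}\Bigr)^{1/2}=\sqrt{3/2}\;y .
$$
If $|u_0|>1/\varrho+\sqrt{3/2}\,y$, then Rouché's theorem, applied to $xu_0$ and $xu(x)-1$, gives a zero of $1-xu(x)$. This is impossible, since by (2.1)
$$
1-xu(x)=\frac{f[0^{\langle m+1\rangle}]}{f[x,0^{\langle m\rangle}]} .
$$
Using $m-1\ge m/2$, we conclude that $|u_0|\le1+(1+\sqrt{3/2})\,y\le1+3m^{-1/3}$.

For general $z$, put $\psi(\zeta)=(\zeta+z)/(1+\bar z\zeta)$ and $\tilde f(\zeta)=(1+\bar z\zeta)^{m-1}f(\psi(\zeta))$. We have
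$$
\psi(\zeta)-\psi(\zeta')=\frac{(1-|z|^2)(\zeta-\zeta')}{(1+\bar z\zeta)(1+\bar z\zeta')} .
$$
Inserting this in the Lagrange formula for divided differences gives, for distinct nodes and then by continuity for all nodes,
$$
\tilde f[\zeta_0,\dots,\zeta_m]=\frac{(1-|z|^2)^m}{\prod_{i=0}^m(1+\bar z\zeta_i)}\,f[\psi(\zeta_0),\dots,\psi(\zeta_m)] .
$$
So $\tilde f$ satisfies the hypothesis of the lemma. Take the logarithmic derivative with respect to $\zeta_0$ at the origin. The left side gives the number $u_0$ belonging to $\tilde f$, and the right side gives the expression in (4.5). ∎

**Theorem 4.2.** *Let $f$ be analytic in $G=\{|z-z_*|<r\}$, and fix $m\ge1$. Suppose that no $m$th Arnoldi approximation with data in $G$ has $\xi_2=0$ and $E_m(f)\ne0$. Then, for $0<t<t_m$,*
$$
|\sigma_{m+1}(z)-z_*|\ge\frac{1-\delta_mt}{\delta_m-t}\,r>tr,\qquad z\in D(z_*,tr).
$$
*Consequently, every $m$th Krylov-like approximation with data in $\Omega=D(z_*,tr)$ satisfies (4.3) with*
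$$
\gamma=\frac{2\kappa\,t(\delta_m-t)}{1-2\delta_mt+t^2}. \tag{4.6}
$$

*Proof.* We may take $z_*=0$ and $r=1$. By Example 1, no divided difference of $f$ at $m+1$ points of $G$ vanishes, so Lemma 4.1 applies. Let $|z|\le t$ and $s=\sigma_{m+1}(z)$. If $|s|<1$, then (4.5) gives
$$
\frac1{\delta_m}\le\left|\frac{s-z}{1-\bar zs}\right|\le\frac{|s|+t}{1+t|s|},
$$
that is, $|s|\ge(1-\delta_mt)/(\delta_m-t)$. The same bound is trivial if $|s|\ge1$. It exceeds $t$ by
$$
d=\frac{1-2\delta_mt+t^2}{\delta_m-t},
$$
which is positive for $t<t_m$. Theorem 4.1 now gives (4.6). ∎

*Remark 4.2.* The constant (4.6) does not depend on $f$. For $t=1/5$ we have $\gamma\le3\kappa$ for every $m$. For $\kappa=1$ and fixed $t<1$, the factor $1+\gamma$ tends to $(1+t)/(1-t)$ as $m\to\infty$. This limit is optimal, by Remark 4.1 with $G=\{|z-1|<1\}$ and $[a,b]=[1-t,1+t]$.

### 4.3 Asymptotic exactness

In the experiments of [14], $\xi_2$ becomes indistinguishable from the error as $m$ grows. The next theorem identifies the functions for which this is guaranteed.

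**Theorem 4.3.** *Let $f$ be analytic in a convex domain $G$. The following statements are equivalent.*

1. *For every compact convex $Q\subset G$ there are $\eta_m\ge0$ with $\eta_m\to0$ such that, for all large $m$, every Krylov-like approximation with data in $Q$ satisfies $\|E_m(f)-T_1\|\le\eta_m\xi_2$.*
2. *For every compact convex $Q\subset G$ there are $\eta_m\ge0$ with $\eta_m\to0$ such that, for all large $m$, every Arnoldi approximation with $F(A)\subseteq Q$ and $z_0=h_{1,1}$ satisfies $\|E_m(f)\|\le(1+\eta_m)\xi_2$.*
3. *$f^{(m+1)}/(mf^{(m)})\to0$ locally uniformly in $G$.*

*Proof.* Clearly 1 implies 2.

Assume 2, and let $Q=D(z_*,3r)\subset G$. Fix $z\in D(z_*,r)$ and put $g(\lambda)=f[\lambda,z^{\langle m\rangle}]$. For large $m$, Example 1 with $\Theta=z^{\langle m\rangle}$ shows that
$$
|g(\lambda)|\le(1+\eta_m)|g(z)|,\qquad |\lambda-z|\le r .
$$
As $g\not\equiv0$, we have $g(z)\neq0$. The Schwarz–Pick inequality, applied to $g/((1+\eta_m)g(z))$, gives
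$$
r\left|\frac{f^{(m+1)}(z)}{(m+1)f^{(m)}(z)}\right|=r\left|\frac{g'(z)}{g(z)}\right|\le1+\eta_m-\frac1{1+\eta_m}\le2\eta_m .
$$
This proves 3.

Assume 3, and let $Q'\subset G$ be a compact convex set with $Q$ in its interior. Every point of $\partial Q'$ lies outside some closed disc containing $Q$. By compactness, finitely many such discs have an intersection $\Omega$ that misses $\partial Q'$. Since $\Omega$ is convex, $Q\subseteq\Omega\subset Q'$.

By 3, $R_m=\min_\Omega|\sigma_{m+1}|$ tends to infinity. For large $m$, the set $\Omega$ is therefore separated from $\Sigma=\{|s|\ge R_m\}$, and their distance tends to infinity. Now 1 follows from (4.2) with $j=1$ and $\kappa=1+\sqrt2$. ∎

## 5 A posteriori error estimates for particular functions

We now evaluate the criterion for several functions. In each case $A$ may be non-Hermitian, and any Krylov-like decomposition with data in the stated disc is allowed.

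### 5.1 Powers and the logarithm

If $0\notin F(A)$, then some disc contains $F(A)$ but not the origin.

**Corollary 5.1.** *Let the data lie in $\Omega=D(z_*,r)$ with $r<|z_*|$. Let $f$ be a branch of $z^\alpha$, where $\alpha\ge-1$ is not a nonnegative integer, or a branch of $\log z$, in which case put $\alpha=0$. Then, for every $m\ge1$ with $m>\alpha$, (4.3) holds with*
$$
\gamma=\kappa\,\frac{m-\alpha}{m+1}\cdot\frac{2r}{|z_*|-r}.
$$

*Proof.* We have $\sigma_{m+1}(z)=-\lambda z$ with $\lambda=(1+\alpha)/(m-\alpha)\ge0$. The region $\Sigma=-\lambda\Omega$ has distance $(1+\lambda)(|z_*|-r)$ from $\Omega$. ∎

For $A^{\pm1/2}v$ and $\log(A)v$, the estimate is thus reliable from the first step on. When $\kappa=1$, it is correct to within the factor $(|z_*|+r)/(|z_*|-r)$. For Hermitian positive definite $A$ and the smallest disc, this factor is the condition number. In that case a corresponding scalar inequality for Stieltjes functions is in [4, Lemma 6].

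### 5.2 Wave propagators

**Corollary 5.2.** *Let $f(z)=\cos(\tau\sqrt z)$ or $f(z)=\sin(\tau\sqrt z)/(\tau\sqrt z)$ with $\tau\ne0$, and let the data lie in $D(0,\|A\|)$. If $m>|\tau|\,\|A\|^{1/2}$, then (4.4) holds with $\epsilon=|\tau|^2\|A\|/m^2$.*

*Proof.* Up to a constant factor, $f^{(m)}(z)=y(-\tau^2z/4)$, where $y(x)={}_0F_1(;\nu;x)$ and $\nu=m+\frac12$ or $\nu=m+\frac32$. From $xy''+\nu y'=y$, the function $\psi=y'/y$ satisfies
$$
x\psi'+\nu\psi=1-x\psi^2,\qquad\psi(0)=1/\nu .
$$
Let $x$ be a point of least modulus with $|\psi(x)|=2/\nu$, if one exists. There the angular derivative of $|\psi|$ vanishes and the radial derivative is nonnegative. So, as in Jack's lemma [11], $x\psi'(x)=\lambda\psi(x)$ with $\lambda\ge0$. The differential equation then gives $2\le1+4|x|/\nu^2$.

Hence $|\psi|\le2/\nu$ for $|x|\le\nu^2/4$. It follows that $|f^{(m+1)}|\le|\tau|^2|f^{(m)}|/(2\nu)$ on $D(0,\|A\|)$. Apply Corollary 4.1 with $\kappa=1$. ∎

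### 5.3 The exponential

This case permits a direct comparison with [14]. Let $f(z)=e^{-\tau z}$ with $\tau\in\mathbb C\setminus\{0\}$. Let the data lie in $\Omega=D(z_*,r)$, and put $\rho=2|\tau|r$. Then $\sigma_n(z)=z-n/\tau$. For $n>\rho$, Theorem 4.1 applies with
$$
\Sigma=\Omega-\frac n\tau,\qquad d=\frac{n-\rho}{|\tau|},\qquad d'=\frac{n+\rho}{|\tau|},\qquad\gamma=\frac{\kappa\rho}{n-\rho}. \tag{5.1}
$$
For the Arnoldi approximation with $m>\rho$, we obtain
$$
\frac{|\tau|\xi_1}{\kappa(m+\rho)}\le\|E_m(f)\|\le\frac{\kappa|\tau|\xi_1}{m-\rho},\qquad
\|E^{(2)}\|\le\frac{\kappa|\tau|\,\|(A-z_0I)v_{m+1}\|}{m+1-\rho}\,\xi_2 .
$$
The scaling $|\tau|/m$ of $\xi_1$ was derived in [13] as an approximation for $\tau\to0$.

If $A$ is Hermitian with spectrum in $[a,b]$ and $\tau>0$, then $\kappa=1$ and $\rho=\tau(b-a)$. Theorems 4.2 and 4.4 of [14] contain a factor $\gamma_1$ that equals $e^\rho$ when $\lambda_{\min}(A)=0$. For $m>\rho$ it is replaced here by $1/(m-\rho)$ and $1/(m+1-\rho)$, respectively.

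Jia and Lv conjectured that $e^\rho$ can be replaced by a slowly varying factor. Some restriction on $m$ is needed for this. In Example 2, Taylor expansion about $b$ shows that both $\|E_m(f)\|/\xi_2$ and $m\|E_m(f)\|/(\tau\xi_1)$ tend to
$$
\Gamma_m(\rho)=\sum_{i\ge0}\frac{m!\,\rho^i}{(m+i)!}.
$$
For fixed $m$ we have $\Gamma_m(\rho)\sim m!\,\rho^{-m}e^\rho$ as $\rho\to\infty$. So any factor depending only on $m$, $\tau$, $a$ and $b$ must grow exponentially, even for real symmetric positive semidefinite matrices.

For fixed $0<\epsilon<1$, dominated convergence gives $\Gamma_m(\epsilon(m+1))\to1/(1-\epsilon)$ as $m\to\infty$. Thus the upper constant in (4.4) is the best one that is independent of $m$.

### 5.4 The sine and cosine

The functions $\cos z$ and $\sin z$ satisfy the assumptions of [14, Theorem 3.1], but their first term need not have the size of the error. If $f^{(m)}(z)=0$, then Example 1 with $\Theta=z^{\langle m\rangle}$ and $z_0=h_{1,1}$ has $\xi_2=0$ and, for suitable $\lambda$, a nonzero error. The equivalent conditions of Theorem 4.3 hold for these functions exactly when $G$ contains no integer multiple of $\pi/2$. A second term, which costs one more product with $A$, removes the difficulty.

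**Corollary 5.3.** *Let $f(z)=\cos\tau z$ or $\sin\tau z$ with $\tau\neq0$. Let the data lie in $\Omega=D(z_*,r)$, and let $m+1>\rho=2|\tau|r$. Then*
$$
\|E_m(f)-T_1-T_2\|\le\frac{2\kappa\rho}{m+2-\rho}\bigl(\kappa\|T_1\|+2\|T_2\|\bigr).
$$
*If $z_0=w^*Aw/w^*w$, the right side is at most*
$$
\frac{2\kappa\sqrt{\kappa^2+4}\;\rho}{m+2-\rho}\,\|T_1+T_2\|.
$$

*Proof.* Write $f=f_++f_-$, where $f_\pm$ are multiples of $e^{\pm i\tau z}$, and mark their coefficients and terms by $\pm$. Put $n=m+1$. Theorem 3.1 and (5.1) give $c_1^\pm=P_\pm c_2^\pm$ with $P_\pm\in\Omega-z_1\pm n/(i\tau)$. Hence $|P_\pm|\le2n/|\tau|$ and $|P_+-P_-|\ge n/|\tau|$.

Solving $c_1=P_+c_2^++P_-c_2^-$ and $c_2=c_2^++c_2^-$ gives
$$
|c_2^\pm|\le\frac{|\tau|}{n}|c_1|+2|c_2| .
$$
Since $\|w_1\|\le2\kappa r\|w\|$ and $\rho<n$, we obtain $\|T_2^\pm\|\le\kappa\|T_1\|+2\|T_2\|$. Apply (4.2) with $j=2$ to $f_+$ and $f_-$, using (5.1), and add the two bounds. This proves the first assertion.

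For the stated $z_0$, the vectors $T_1$ and $T_2$ are orthogonal. The Cauchy–Schwarz inequality then gives the second assertion. ∎

## 6 Conclusion

The reliability of the first term of the Jia–Lv expansion is governed by the function $\sigma_{m+1}$. If it maps a set containing the data into a separated circular region, the first term is equivalent to the error, with an explicit constant. On discs this condition is necessary up to a factor $1-O(m^{-1/6})$ in the radius. On convex domains, locally uniform divergence of $\sigma_{m+1}$ to infinity is equivalent to uniform asymptotic exactness. Bounded derivatives are neither necessary nor sufficient for reliability, as the logarithm and the cosine show.

All these statements are uniform over the data in a given set. For a particular matrix, $\xi_2$ may be accurate long before the criterion applies. Criteria that use the computed Ritz values, the effect of rounding errors, and the best value of $t_m$ in Theorem 4.2 remain to be studied.
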